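# Integration of a Subdifferential Close to a Monotone Operator: Lower Bounds and Superreflexivity

Claude

*Autonomous unpublished manuscript*

By the Thibault–Zagrodny theorem, a function whose subdifferential stays within $\varepsilon$ of a convex subdifferential is convex up to an $\varepsilon$-Lipschitz term. We replace the convex subdifferential by a monotone operator. From dimension two on, no Lipschitz bound depending only on $\varepsilon$ survives, and an additive error must be allowed. In infinite-dimensional locally convex spaces we characterize exactly the possible pairs of errors. On the unit ball of a Banach space, the additive error can be made arbitrarily small if and only if the space is superreflexive. For functions with $1$-Lipschitz derivative on that ball, no additive error is needed. The optimal Lipschitz error then has order $\varepsilon^{1/2}$ precisely in the non-superreflexive spaces, $\varepsilon^{2/3}$ in Hilbert spaces of dimension at least two, and $\varepsilon^{q/(2q-1)}$ in infinite-dimensional $L_q$ spaces, $2\le q<\infty$.

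**Keywords:** Integration of subdifferentials, enlarged inclusion, monotone operators, approximate convexity, superreflexive spaces.

**2020 Mathematics Subject Classification:** 49J52, 47H05, 46B20.

## 1. Introduction

Two of the main applications of the approximate mean value theorem are the integration of subdifferentials and the characterization of convexity by monotonicity. In Banach spaces they go back to Thibault and Zagrodny [14] and to Correa, Jofré and Thibault [5]. Correa, Hantoute and Pérez-Aros carried both over to weakly lower semicontinuous (lsc) epi-pointed functions on locally convex spaces (lcs). Their integration theorem [4, Theorem 3.11] starts from an inclusion

$$\hat\partial f(x)\subseteq T(x)+\varepsilon\mathbb B_\rho^\circ\qquad\text{for all }x\in C,\tag{1}$$

where $C$ is open and convex, $\rho$ is a continuous seminorm, and $T=\partial g$ for a proper lsc convex function $g$. It concludes that

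$$|f(x)-f(y)-g(x)+g(y)|\le\lambda\rho(x-y)+\gamma\tag{2}$$

on $C\cap\operatorname{dom}f$, with $\lambda=\varepsilon$ and $\gamma=0$. Their monotonicity theorem [4, Theorem 3.17] shows that, for $\varepsilon=0$ and $C$ the whole space, $T$ only needs to be monotone: the convex function then exists automatically.

We ask how far these two theorems can be merged. If (1) holds with a monotone operator $T$, for which $(\lambda,\gamma)$ must there be a convex $g$ satisfying (2)? On the real line nothing is lost, since monotone operators are cyclically monotone there.

In higher dimension we prove that

$$\gamma(2\lambda+\varepsilon)\ge\varepsilon^2R$$

is necessary whenever $C$ contains a segment of $\rho$-length $2R$. This remains true if $f$ is smooth and $T$ is $k$-cyclically monotone, for any fixed $k$. On a Hilbert ball of radius $R$, the condition $2\lambda\gamma\ge\varepsilon^2R$ is sufficient. Both facts follow from a criterion that is necessary and sufficient, with no loss in the constants, in every infinite-dimensional lcs. On Banach balls the criterion detects superreflexivity. For functions with Hölder derivative on such a ball one can keep $\gamma=0$, at the price of taking for $\lambda$ a fractional power of $\varepsilon$. We find the best power in Hilbert spaces of dimension at least two, in infinite-dimensional $L_p$ spaces, and in all non-superreflexive spaces.

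In the extensions of the integration theorem in [7, 11, 15], the comparison function $g$ is given in advance. The passage from approximate monotonicity to an approximate Jensen inequality belongs to the theory of $\varepsilon$-convexity [9], and Lemma 3.4 is a version of it. Páles [12] decomposed approximately convex functions of one variable into a convex, a Lipschitz and a bounded part. The closest result involving the geometry of the space is due to Cepedello Boiso [3], who characterized superreflexivity by the approximation of arbitrary Lipschitz functions by differences of convex functions. Our upper bounds use uniformly convex functions, as his do. Our lower bounds require a different construction, because an $\varepsilon$-Lipschitz function satisfies (2) trivially with $\lambda=\varepsilon$. We place many such functions on nearby parallel hyperplanes and join them by one monotone operator. The idea of separating the steps of a random walk in an extra direction comes from the counterexample of Brückerhoff and Juillet [2] in martingale transport, of which Example 3.2 is a dual relative.

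Section 2 fixes the notation and states the results that we quote. Section 3 gives the criterion (Theorem 3.3), its consequences (Corollaries 3.7 and 3.8), and the exponents for smooth functions (Theorem 3.9 and Corollary 3.12).

## 2. Notation

Throughout, $X$ is a real separated lcs with dual $X^*$, $C\subseteq X$ is nonempty, open and convex, $\rho$ is a continuous seminorm, and $\varepsilon>0$. We write $\mathbb B_\rho^\circ:=\{x^*\in X^*:x^*\le\rho\}$. Lipschitz constants on $X$ refer to $\rho$. When a ball of a Banach space is considered, $\rho$ is the norm. The Euclidean norm of $\mathbb R^m$ is $|\cdot|$, and $e_1,\dots,e_m$ is the canonical basis. A *smooth cylindrical* function is a $C^\infty$ function of finitely many elements of $X^*$.

For $k\ge2$, an operator $T\colon X\rightrightarrows X^*$ is *$k$-cyclically monotone* if

$$\sum_{l=1}^k\langle x_l^*,x_l-x_{l+1}\rangle\ge0\qquad\text{whenever }x_l^*\in T(x_l),\ x_{k+1}=x_1.$$

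This implies monotonicity, which is the case $k=2$.

A *combination* $\mu$ in a convex set is a finite family of points $x_i$ of that set, with weights $t_i>0$ of sum one. Its barycenter is $\bar\mu:=\sum_it_ix_i$, and $\mu+e$ is its translate by a vector $e$. We put

$$J(f,\mu):=\sum_it_if(x_i)-f(\bar\mu),\qquad D(\mu):=\sum_it_i\rho(x_i-\bar\mu),$$

and $\Delta_df(x):=f(x+d)+f(x-d)-2f(x)$. If a real function $F$ on a convex set satisfies $J(F,\mu)\ge-\gamma$ for all $\mu$, then $\operatorname{co}F(z):=\inf\{\sum_it_iF(x_i):\bar\mu=z\}$ is convex and

$$F-\gamma\le\operatorname{co}F\le F.\tag{3}$$

For $2\le q<\infty$, a Banach space is *$q$-convexifiable* if it has an equivalent norm whose modulus of convexity is at least $ct^q$ for some $c>0$. By convention, every Banach space is $\infty$-convexifiable. We use the following classical facts about a Banach space $X$.

- **(F1)** [6, 13] $X$ is superreflexive if and only if it has an equivalent uniformly convex norm, if and only if it is $q$-convexifiable for some $q<\infty$.
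- **(F2)** [16] If a norm $\|\cdot\|_0$ has modulus of convexity at least $ct^q$, then for some $c'>0$ we have $\|y\|_0^q\ge\|x\|_0^q+\langle x^*,y-x\rangle+c'\|y-x\|_0^q$ for all $x,y$ and $x^*\in\partial\|\cdot\|_0^q(x)$.
- **(F3)** [8] If $X$ is not superreflexive, then for every $n$ there are $x_1,\dots,x_n\in X$ and $x_1^*,\dots,x_n^*\in X^*$, of norm at most one, such that $\langle x_j^*,x_l\rangle$ equals $1/2$ for $j\le l$ and $0$ for $j>l$.
- **(F4)** (Dvoretzky, see [1]) If $\dim X=\infty$, then for every $m$ there are $v_1,\dots,v_m\in X$ with $|t|\le\|\sum_it_iv_i\|\le2|t|$ for all $t\in\mathbb R^m$.

Only two properties of a subdifferential will be needed.

**Definition 2.1.** Let $f\colon C\to\mathbb R\cup\{+\infty\}$ be proper and lsc. An operator $\hat\partial f\colon C\rightrightarrows X^*$ is a *mean value subdifferential* of $f$ if the following hold.

- **(M1)** For $a\in\operatorname{dom}f$, $b\in C\setminus\{a\}$ and real $r\le f(b)$, there are $c\in[a,b[$ and a net $(x_\iota,x_\iota^*)$ in $\operatorname{gph}\hat\partial f$ with $x_\iota\to c$,
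$$\liminf\langle x_\iota^*,b-a\rangle\ge r-f(a)\quad\text{and}\quad\liminf\langle x_\iota^*,c-x_\iota\rangle\ge0.$$
- **(M2)** For $z\in\operatorname{dom}f$, there is a net $(x_\iota,x_\iota^*)$ in $\operatorname{gph}\hat\partial f$ with $x_\iota\to z$ and $\liminf\langle x_\iota^*,z-x_\iota\rangle\ge0$. □

By [4, Theorem 3.8 and Corollary 3.10], a subdifferential in the sense of [4, Definition 3.1] has these properties under either hypothesis of that theorem, in particular for weakly lsc epi-pointed functions. The derivative of a continuous Gâteaux differentiable function has them too, with constant nets.

## 3. Enlarged inclusions in monotone operators

**Definition 3.1.** A pair $(\lambda,\gamma)\in[0,\infty)^2$ is *admissible* for $(C,\rho,\varepsilon)$ if the following holds. Whenever a proper lsc function $f$ on $C$ has a mean value subdifferential satisfying (1) for some monotone $T$, the set $\operatorname{dom}f$ is convex, and some convex $g\colon\operatorname{dom}f\to\mathbb R$ satisfies (2) on it. □

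The obstruction to $\gamma=0$ can already be seen in the plane.

**Example 3.2.** On the Euclidean plane, let

$$f(x,y):=\cos(x+ny)+\frac{x^2}8+n^2y^2,\qquad T(x,y):=\Big(\frac x4,\ \frac{\partial f}{\partial y}(x,y)\Big).$$

Then $|\nabla f-T|\le1$. The quadratic form of $T'$ at $(\xi,\zeta)$ is at least $(|\xi|/2-n|\zeta|)^2$, so $T$ is monotone. With $d=(\pi,0)$, we have $\Delta_df=\pi^2/4-4<-3/2$ at $(j\pi,0)$ for even $j$, and at $(j\pi,\pi/n)$ for odd $j$.

If $g$ is convex and $\Phi=g-f$ is $\lambda$-Lipschitz, it follows that $\Delta_d\Phi(j\pi,0)\ge3/2-4\pi\lambda/n$ for every integer $j$. These second differences have bounded partial sums, so $\lambda\ge3n/(8\pi)$.

Our first theorem shows that, in infinite dimension, admissibility is always witnessed by a single Lipschitz correction that works for all $f$.

**Theorem 3.3.** *Let $\lambda,\gamma\ge0$ and $k\ge2$, and consider the following statements.*

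(i) *There is a $\lambda$-Lipschitz function $\Phi\colon C\to\mathbb R$ such that*

$$J(\Phi,\mu)\ge\varepsilon D(\mu)-\gamma\tag{4}$$

*for every combination $\mu$ in $C$.*

(ii) *The pair $(\lambda,\gamma)$ is admissible.*

(iii) *Whenever $f$ is smooth cylindrical, $T\colon X\to X^*$ is $k$-cyclically monotone, $f'-T$ takes its values in $\varepsilon\mathbb B_\rho^\circ$, and $P\subseteq C$ is a polytope, some convex $g\colon P\to\mathbb R$ satisfies (2) on $P$.*

*Then* (i) ⇒ (ii) ⇒ (iii). *If $\dim X=\infty$, the three statements are equivalent. In any dimension,* (iii) *implies* (i) *with $C$ replaced by $C\cap H$, for every closed affine hyperplane $H$ meeting $C$.*

The proof needs one lemma for each direction.

**Lemma 3.4.** *Let $f$ be proper and lsc on $C$, with a mean value subdifferential satisfying (1) for a monotone $T$. Then $\operatorname{dom}f$ is convex, and $J(f,\mu)\ge-\varepsilon D(\mu)$ for every combination $\mu$ in $\operatorname{dom}f$.*

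**Proof.** In (M1), write $b-c=s(b-a)$ with $0<s\le1$. The two inequalities there give

$$\liminf\langle x_\iota^*,b-x_\iota\rangle\ge s(r-f(a)).\tag{5}$$

Let $w^*\in\hat\partial f(w)$, and choose $t^*\in T(w)$ with $w^*-t^*\in\varepsilon\mathbb B_\rho^\circ$. We claim that

$$f(w)\le f(a)+\langle t^*,w-a\rangle+\varepsilon\rho(w-a)\qquad\text{for all }a\in\operatorname{dom}f.\tag{6}$$

For $a\ne w$, apply (M1) with $b=w$ and any real $r\le f(w)$. By (1) and monotonicity,

$$\langle x_\iota^*,w-x_\iota\rangle\le\langle t^*,w-x_\iota\rangle+\varepsilon\rho(w-x_\iota).$$

The right-hand side tends to $s\langle t^*,w-a\rangle+s\varepsilon\rho(w-a)$. Thus (5) proves the claim.

Now let $\mu=(t_i,x_i)_i$ be a combination in $\operatorname{dom}f$, put $z:=\bar\mu$, and define the upper semicontinuous function

$$Q(w):=\sum_it_i\big(f(x_i)+\varepsilon\rho(w-x_i)\big)+\varepsilon\rho(w-z)-f(w).$$

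Averaging (6) over $a=x_i$ gives $\langle w^*,z-w\rangle\le Q(w)$ on $\operatorname{gph}\hat\partial f$. If $f(z)$ is finite, (M2) yields $Q(z)\ge0$, which is the required inequality.

Suppose that $f(z)=+\infty$. Applying (5) with $a=x_1$, $b=z$ and $r=f(x_1)+n$, we get $s_n\in(0,1]$ such that $0<ns_n\le Q(z-s_n(z-x_1))$. Since $Q$ is bounded above on $[x_1,z]$, we have $s_n\to0$. Hence $Q(z)\ge0$, a contradiction. □

**Lemma 3.5.** *Let $\mu_1,\dots,\mu_m$ be combinations in a closed affine hyperplane $H$. Let $e$ be a vector not parallel to $H$, and let $\eta>0$ and $k\ge2$. For every sufficiently small $s>0$, there are a smooth cylindrical $f$ and a $k$-cyclically monotone $T\colon X\to X^*$ such that $f'-T$ takes its values in $\varepsilon\mathbb B_\rho^\circ$ and*

$$J(f,\mu_j+jse)\le-\varepsilon D(\mu_j)+\eta,\qquad j=1,\dots,m.\tag{7}$$

**Proof.** By the Hahn–Banach theorem, there is a linear map $U\colon X\to\mathbb R^d$, with coordinates in $\mathbb B_\rho^\circ$, such that $\|U(x-\bar\mu_j)\|_\infty=\rho(x-\bar\mu_j)$ for every $j$ and every point $x$ of $\mu_j$. Let $R$ exceed all these numbers. Let $B_j$ be a mollification of

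$$w\mapsto-\varepsilon\min\{\|w-U\bar\mu_j\|_\infty,R\}$$

that is uniformly within $\eta/8$ of it. Then $B_j$ is smooth and bounded, and $\|\nabla B_j\|_1\le\varepsilon$. In particular, $(B_j\circ U)'$ takes its values in $\varepsilon\mathbb B_\rho^\circ$.

Fix $a>0$ so small that $b_j:=B_j\circ U+\frac a2|U\cdot|^2$ satisfies $J(b_j,\mu_j)\le-\varepsilon D(\mu_j)+\eta/2$ for every $j$. By continuity, (7) holds with $b_j$ in place of $f$ for all small $s>0$.

Fix such an $s$. Choose smooth functions $\chi_j\colon\mathbb R\to[0,1]$ with disjoint compact supports and $\chi_j(js)=1$. Let $v$ be the continuous affine function equal to $0$ on $H$ and to $1$ on $H+e$. For $\Lambda>0$, put

$$f:=\frac a2|U\cdot|^2+\frac\Lambda2v^2+\sum_j(\chi_j\circ v)(B_j\circ U),\qquad T:=f'-\sum_j(\chi_j\circ v)(B_j\circ U)'.$$

Then $f'-T$ takes its values in $\varepsilon\mathbb B_\rho^\circ$. The function $f-b_j$ is constant on $H+jse$, so (7) holds for every $\Lambda$.

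It remains to choose $\Lambda$. The operator $T$ is the pull-back, under the affine map $(U,v)$, of

$$S(w,t):=(aw,\ \Lambda t+r(w,t)),\qquad r(w,t):=\sum_j\chi_j'(t)B_j(w).$$

It therefore suffices to make $S$ $k$-cyclically monotone. The function $r$ is $L$-Lipschitz for some $L$ independent of $\Lambda$. For a cycle $z_l=(w_l,t_l)$ of length $k$, put

$$\xi:=\Big(\sum_l|w_l-w_{l+1}|^2\Big)^{1/2},\qquad\zeta:=\Big(\sum_l|t_l-t_{l+1}|^2\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality,

$$\begin{aligned}\sum_l\langle S(z_l),z_l-z_{l+1}\rangle&=\frac a2\xi^2+\frac\Lambda2\zeta^2+\sum_l\big(r(z_l)-r(z_1)\big)(t_l-t_{l+1})\\&\ge\frac a2\xi^2+\frac\Lambda2\zeta^2-kL(\xi+\zeta)\zeta.\end{aligned}$$

This is nonnegative when $\Lambda\ge2kL+k^2L^2/a$. □

**Proof of Theorem 3.3.** Assume (i), and let $f$ be as in Definition 3.1. By Lemma 3.4, the function $F:=f+\Phi$ satisfies $J(F,\mu)\ge-\gamma$ on the convex set $\operatorname{dom}f$. Put $g:=\operatorname{co}F$. By (3), $f-g$ is the sum of $-\Phi$ and a function with values in $[0,\gamma]$. This proves (ii). The implication (ii) ⇒ (iii) is immediate.

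Assume (iii). Let $C_0$ be a nonempty section of $C$ by a closed hyperplane, or $C$ itself if $\dim X=\infty$. In both cases, every finite subset of $C_0$ lies in a closed hyperplane. The $\lambda$-Lipschitz functions on $X$ vanishing at the origin form a compact set for pointwise convergence, and $J$ is unchanged by adding constants. Hence it suffices, given $\eta>0$ and combinations $\mu_1,\dots,\mu_m$ in $C_0$, to find a $\lambda$-Lipschitz $\Phi$ on $X$ with

$$J(\Phi,\mu_j)\ge\varepsilon D(\mu_j)-\gamma-2\eta,\qquad j=1,\dots,m.\tag{8}$$

Apply Lemma 3.5 with $s$ so small that every $\nu_j:=\mu_j+jse$ lies in $C$ and $2\lambda ms\rho(e)\le\eta$. Let $P$ be the convex hull of the points of all the $\nu_j$, and let $g$ be given by (iii). Define

$$\Phi(x):=\inf_{y\in P}\{g(y)-f(y)+\lambda\rho(x-y)\}.$$

By (2), $\Phi$ is finite and $\lambda$-Lipschitz, and $g-\gamma\le f+\Phi\le g$ on $P$. Since $g$ is convex, $J(f+\Phi,\nu_j)\ge-\gamma$. By (7), $J(\Phi,\nu_j)\ge\varepsilon D(\mu_j)-\gamma-\eta$. Finally, $|J(\Phi,\nu_j)-J(\Phi,\mu_j)|\le2\lambda js\rho(e)\le\eta$, and (8) follows. □

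**Remark 3.6.** Epi-pointedness does not remove these obstructions. For $f$, $T$ and $P$ as in (iii), the function equal to $f$ on $P$ and to $+\infty$ elsewhere is weakly lsc and epi-pointed. With $N_P$ the normal cone operator, $f'+N_P$ is a subdifferential of it in the sense of [4]. It satisfies (1) with the $k$-cyclically monotone operator $T+N_P$. Thus admissibility for these functions alone already implies (iii).

**Corollary 3.7.** *Let $\dim X\ge2$, and suppose that $C$ contains a segment of $\rho$-length $2R>0$. Every pair satisfying Theorem 3.3*(iii), *and hence every admissible pair, satisfies*

$$\gamma(2\lambda+\varepsilon)\ge\varepsilon^2R.$$

*In particular, no pair $(\lambda,0)$ is admissible, and no pair at all is admissible if $\rho$ is unbounded on $C$. If $C$ is an open ball of radius $R$ in a Hilbert space of dimension at least two, then for every $\lambda>0$,*

$$\frac{\varepsilon^2R}{2\lambda+\varepsilon}\le\inf\{\gamma:(\lambda,\gamma)\text{ is admissible}\}\le\frac{\varepsilon^2R}{2\lambda}.$$

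**Proof.** The segment lies in a closed hyperplane, so Theorem 3.3 provides a $\lambda$-Lipschitz $\Phi$ satisfying (4) on it. Divide the segment into $m$ equal parts, each of $\rho$-length $s=2R/m$. At each interior node, the second difference of $\Phi$ is at least $2(\varepsilon s-\gamma)$. The sum of these differences telescopes and is at most $2\lambda s$. Therefore

$$\lambda\ge(m-1)\Big(\varepsilon-\frac{\gamma m}{2R}\Big)\qquad\text{for all }m\ge1.$$

This excludes $\gamma=0$. Put $A:=\varepsilon R/\gamma$, and choose an integer $m\in[A,A+1]$. By concavity, $(m-1)(2A-m)\ge A(A-1)$. Hence $\lambda\ge\varepsilon(A-1)/2$, which is the first assertion.

For a Hilbert ball, the lower bound follows by taking segments whose lengths tend to $2R$. For the upper bound, center the ball at the origin and let $\Phi:=\lambda\|\cdot\|^2/(2R)$. This function is $\lambda$-Lipschitz on $C$, and

$$J(\Phi,\mu)\ge\frac\lambda{2R}D(\mu)^2\ge\varepsilon D(\mu)-\frac{\varepsilon^2R}{2\lambda}.\qquad\square$$

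From now on, $X$ is a Banach space and $C$ is its open unit ball. Let $\gamma_X(\lambda)$ be the infimum of the numbers $\gamma$ for which $(\lambda,\gamma)$ is admissible with $\varepsilon=1$. Other values of $\varepsilon$ are obtained by multiplying both entries of the pair by $\varepsilon$. Taking $\Phi=0$ in Theorem 3.3 shows that $\gamma_X\le2$.

**Corollary 3.8.** (a) *We have $\gamma_X(\lambda)\to0$ as $\lambda\to\infty$ if and only if $X$ is superreflexive.*

(b) *Let $2\le q<\infty$. If $X$ is $q$-convexifiable, then $\gamma_X(\lambda)\le M\lambda^{-1/(q-1)}$ for some $M$ and all $\lambda>0$. Conversely, this estimate implies that $X$ is $r$-convexifiable for every $r>q$.*

**Proof.** Let $\|\cdot\|_0$ be an equivalent norm as in (F2). For some $c_0,c_1>0$ independent of $\lambda$, the function $\Phi:=c_0\lambda\|\cdot\|_0^q$ is $\lambda$-Lipschitz on $C$ and satisfies

$$J(\Phi,\mu)\ge c_1\lambda D(\mu)^q\ge D(\mu)-(c_1\lambda)^{-1/(q-1)}.$$

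Together with (F1), this proves both upper estimates.

For the converses we may assume that $\dim X=\infty$. We sum over scales, as in the renorming argument of [10]. Put $\tau_j:=2^{-j}$ for $j\ge1$, and choose $\lambda_j\ge1$ such that $(\lambda_j,\tau_j)$ is admissible. Choose $a_j>0$ with $\sum_ja_j\lambda_j<\infty$. In case (b), we can take $\lambda_j$ proportional to $\tau_j^{1-q}$ and $a_j=\tau_j^{r-1}$.

Let $\Phi_j$ be given by Theorem 3.3(i). Passing to its even part and subtracting a constant, we may assume that it is even and vanishes at $0$. By (3), $\Psi_j:=\operatorname{co}\Phi_j$ is even and convex, $|\Psi_j|\le2\lambda_j$, and $J(\Psi_j,\mu)\ge D(\mu)-2\tau_j$. Hence $\Psi:=\sum_ja_j(\Psi_j-\Psi_j(0))$ is bounded, even and convex on $C$, and

$$\frac{\Psi(x)+\Psi(y)}2-\Psi\Big(\frac{x+y}2\Big)\ge\beta(\|x-y\|),\qquad\beta(t):=\sup_ja_j\Big(\frac t2-2\tau_j\Big).$$

The function $\beta$ is nondecreasing, and positive for $t>0$. In case (b), choosing $\tau_j\in(t/16,t/8]$ gives $\beta(t)\ge ct^r$ for $0<t\le2$.

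Since $\Psi(x)\ge\beta(2\|x\|)$, the set $B:=\{\Psi\le\beta(1)/2\}$ is contained in $\frac12C$. It is the unit ball of an equivalent norm. Let $L\ge4\beta(1)$ be a Lipschitz constant of $\Psi$ on $\frac34C$. For $x,y\in B$, put $z:=(x+y)/2$ and $s:=2\beta(\|x-y\|)/L\le1/2$. Then

$$\Psi((1+s)z)\le\Psi(z)+Ls/2\le\beta(1)/2.$$

So the new norm of $z$ is at most $1/(1+s)\le1-s/2$. This norm is uniformly convex, with modulus of power type $r$ in case (b). □

We now return to the original conclusion, with $\gamma=0$, for smooth functions. For $0\le\alpha\le1$, let

$$\omega_{X,\alpha}(\varepsilon):=\sup_f\ \inf\{\operatorname{Lip}(f-g):g\colon C\to\mathbb R\text{ convex}\}.$$

The supremum is over the $C^1$ functions $f\colon C\to\mathbb R$ such that $\|f'(x)-f'(y)\|\le\|x-y\|^\alpha$ for $x\ne y$, and $\|f'-T\|\le\varepsilon$ on $C$ for some monotone $T\colon C\to X^*$.

**Theorem 3.9.** *Let $2\le q\le\infty$, $0\le\alpha\le1$, and*

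$$\theta:=\frac{\alpha}{1+\alpha-1/q}.$$

(a) *If $X$ is $q$-convexifiable, then $\omega_{X,\alpha}(\varepsilon)\le M\varepsilon^\theta$ for some $M$ and all $\varepsilon\in(0,1)$.*

(b) *We have $\omega_{X,\alpha}(\varepsilon)\ge c\varepsilon^\theta$ for some $c>0$ and all $\varepsilon\in(0,1)$ in each of the following cases:*

1. *$q=2$ and $\dim X\ge2$;*
2. *$q<\infty$ and $X^*$ contains uniformly isomorphic copies of all the spaces $\ell_{q^*}^N$, where $1/q+1/q^*=1$;*
3. *$q=\infty$ and $X$ is not superreflexive.*

One construction gives all three lower bounds. It uses integers $N,m\ge1$, a constant $\kappa\ge1$, seminorms $\varphi_1,\dots,\varphi_m$ on $X$, a linear map $Y\colon X\to\mathbb R^m$, and vectors $a_1,\dots,a_m\in X$. Writing $h_i:=\varphi_i^2/2$ and $h:=\sum_ih_i$, we require the following.

- **(A1)** $\varphi_i\le\kappa N^{1/q}\|\cdot\|$, the functions $h_i$ and $h$ have $\kappa N^2$-Lipschitz derivatives, and $\|h'\|\le\kappa N$ on $C$.
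- **(A2)** $\|Y\|\le16N$, $\|a_i\|\le1/(2N)$, $Ya_i=e_i$, and $\varphi_j(a_i)=0$ for all $i,j$.

We call $(x,d)$ a *step* if $\|x\pm d\|\le1/4$ and, for some index $i$ and some integer $n\ge0$,

$$\varphi_i(x)=n,\qquad\{\varphi_i(x+d),\varphi_i(x-d)\}=\{n+1,|n-1|\},$$

while $\varphi_j(x\pm d)=\varphi_j(x)$ for all $j\ne i$.

**Lemma 3.10.** *Under* (A1) *and* (A2), *there are a $C^1$ function $G$ on $X$, a monotone $T\colon X\to X^*$, and a constant $M$ depending only on $\kappa$, such that on $C$*

$$\|G'-T\|\le MN^{1/q},\qquad\|G'\|\le MN,\qquad\operatorname{Lip}(G')\le MN^2.\tag{9}$$

*Moreover, if $g$ is convex on $C$ and $\Phi:=g-G$ is $N$-Lipschitz, then $\Delta_d\Phi(x)\ge1$ for every step with $Yx=Yd=0$.*

**Proof.** Fix a smooth $\chi\colon\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/4,\infty)$. For $y\in\mathbb R^m$, put

$$\sigma_i(y):=\chi(|y-e_i|^2)-\chi(|y+e_i|^2),\qquad\psi(y):=\sqrt{1+|y|^2}.$$

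The $\sigma_i$ have disjoint compact supports in $\{|y|\le3/2\}$, and satisfy $|\sigma_i|\le1$ and $\sigma_i(\pm e_i)=\pm1$. Their first and second derivatives are bounded in norm by an absolute constant $L$. Those of the convex function $\psi$ are bounded by $1$, and $\psi''\ge I/6$ on $\{|y|\le3/2\}$.

Let $K:=6(L+3L^2)$, and define on $\mathbb R^m\times\mathbb R^m$

$$F(w,y):=\frac{|w|^2}2+K\psi(y)+\sum_i\sigma_i(y)\cos(\pi w_i),\qquad S(w,y):=(w,\nabla_yF(w,y)).$$

For $|y|\le3/2$, the quadratic form of $S'$ at $(\xi,\zeta)$ is at least

$$|\xi|^2-\pi L|\xi||\zeta|+(K/6-L)|\zeta|^2\ge0.$$

For $|y|>3/2$ it is nonnegative because $\psi$ is convex. Hence $S$ is monotone.

Put $Z(x):=((\varphi_i(x))_i,Yx)$ and

$$G(x):=F(Z(x)),\qquad T(x):=h'(x)+Y^*\nabla_yF(Z(x)).$$

Since $\varphi_i$ is a seminorm, $\langle h_i'(x),x\rangle=\varphi_i(x)^2$ and $|\langle h_i'(x),z\rangle|\le\varphi_i(x)\varphi_i(z)$. It follows that $\langle h_i'(x)-h_i'(z),x-z\rangle\ge(\varphi_i(x)-\varphi_i(z))^2$. Therefore

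$$\langle T(x)-T(z),x-z\rangle\ge\langle S(Z(x))-S(Z(z)),Z(x)-Z(z)\rangle\ge0.$$

To check (9), note that $c_i:=\cos(\pi\varphi_i)$ is an entire function of $h_i$, and

$$c_i'=-\pi\,\vartheta(\varphi_i)\,h_i',\qquad\vartheta(t):=\frac{\sin\pi t}t.$$

We have $|\vartheta|\le\pi$, $|t\vartheta(t)|\le1$, $|t\vartheta'(t)|\le2\pi$, and $\|h_i'\|\le\kappa N^{1/q}\varphi_i$. Thus $\|c_i'\|\le\pi\kappa N^{1/q}$ and $\operatorname{Lip}(c_i')\le3\pi^2\kappa^2N^2$. Now

$$G=h+K\psi\circ Y+\sum_i(\sigma_i\circ Y)c_i,\qquad G'-T=\sum_i(\sigma_i\circ Y)c_i'.$$

Near any point, at most one term of each sum is nonzero. So (9) follows from (A1), (A2) and the product rule.

Finally, let $(x,d)$ be a step with $Yx=Yd=0$, with index $i$ and integer $n$. Put $\tilde x:=x+(-1)^na_i$. The points $\tilde x$ and $\tilde x\pm d$ lie in $C$, and $Y$ equals $(-1)^ne_i$ at all three. The translation does not change any $\varphi_j$. The quadratic term of $F$ therefore contributes $1$ to $\Delta_dG(\tilde x)$, and the cosine term contributes $-4$. Since $g$ is convex, $\Delta_d\Phi(\tilde x)\ge3$. Hence $\Delta_d\Phi(x)\ge3-4N\|a_i\|\ge1$. □

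**Lemma 3.11.** *Let $\dim X=\infty$, and let $E\subseteq X$ and $V\subseteq X^*$ be finite-dimensional subspaces. For all $m,N\ge1$, there are a linear map $Y\colon X\to\mathbb R^m$ vanishing on $E$ and vectors $a_i$ annihilated by $V$, such that $\|Y\|\le16N$, $\|a_i\|\le1/(2N)$ and $Ya_i=e_i$.*

**Proof.** Choose a finite set $A$ in the closed unit ball of $X$ such that $\|v\|\le2\max_{x\in A}|\langle v,x\rangle|$ for all $v\in V$. The annihilator of $E\cup A$ is infinite-dimensional, so it contains $v_1,\dots,v_m$ as in (F4).

For $w^*=\sum_it_iv_i$ and $v\in V$, we have $\|v\|\le2\|w^*-v\|$, and hence $\|w^*\|\le3\|w^*-v\|$. The restriction of $w^*$ to $V_\perp$ thus has norm $\operatorname{dist}(w^*,V)\ge|t|/3$. By duality, each $e_i$ has a preimage $b_i\in V_\perp$ under $Y_0:=(v_1,\dots,v_m)$ with $\|b_i\|\le4$. Since $\|Y_0\|\le2$, we can take $Y:=8NY_0$ and $a_i:=b_i/(8N)$. □

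**Proof of Theorem 3.9.** (a) Define $r\in(0,1)$ by $\varepsilon=r^{1+\alpha-1/q}$, so that $r^\alpha=\varepsilon^\theta$. By Corollary 3.8(b), or by $\gamma_X\le2$ if $q=\infty$, the pair $(r^\alpha,M_0r^{1+\alpha})$ is admissible for some $M_0$ independent of $\varepsilon$.

Let $f$ be as in the definition of $\omega_{X,\alpha}$, and let $g$ be convex and satisfy (2) with this pair. Then $g$ is bounded, hence continuous. For $\|x\|<1-r$, $x^*\in\partial g(x)$ and $\|v\|=r$,

$$\langle x^*,v\rangle\le g(x+v)-g(x)\le\langle f'(x),v\rangle+(2+M_0)r^{1+\alpha}.$$

Thus $\|x^*-f'(x)\|\le(2+M_0)r^\alpha$. Put $\tilde g(x):=g((1-r)x)/(1-r)$. At each $x\in C$, every subgradient of $\tilde g$ is within $(3+M_0)r^\alpha$ of $f'(x)$. Integration along segments gives $\operatorname{Lip}(f-\tilde g)\le(3+M_0)\varepsilon^\theta$.

(b) Let $N$ be a perfect square. In each case we construct data satisfying (A1) and (A2), with $\kappa$ independent of $N$, such that the function of Lemma 3.10 satisfies

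$$\operatorname{Lip}(g-G)\ge N\qquad\text{for every convex }g\colon C\to\mathbb R.\tag{10}$$

In proving (10) we may assume that $\Phi:=g-G$ is $N$-Lipschitz.

*Case 1.* Write $N=n^2$ and take $m=1$. By Auerbach's lemma and the Hahn–Banach theorem, there are unit vectors $b,b'$ with biorthogonal functionals $u,v$ of norm one. Put $\varphi_1:=4n|u|$, $Y:=2Nv$ and $a_1:=b'/(2N)$. Then (A1) and (A2) hold with $\kappa=16$. For $d:=b/(4n)$, the pairs $(jd,d)$ with $|j|<n$ are steps in $\ker Y$. Lemma 3.10 gives

$$\tfrac12\operatorname{Lip}(\Phi)\ge\Delta_{nd}\Phi(0)=\sum_{|j|<n}(n-|j|)\Delta_d\Phi(jd)\ge N,$$

which proves (10).

In the other two cases we take $m=N$. We construct a dyadic tree of height $N$ in the closed ball of radius $1/4$, each non-terminal node being the midpoint of its two children, such that

$$\varphi_i(z)=\begin{cases}1&\text{if }z\text{ is a node of depth at least }i,\\0&\text{if }z\text{ is a node of depth less than }i.\end{cases}\tag{11}$$

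*Case 2.* There are $u_1,\dots,u_N\in X^*$ with $\|t\|_{q^*}\le\|\sum_it_iu_i\|\le\kappa_0\|t\|_{q^*}$, where $\kappa_0$ is independent of $N$. The map $(u_i)_i\colon X\to\ell_q^N$ has norm at most $\kappa_0$, and each $w$ has a preimage of norm at most $2\|w\|_q$. For $\eta\in\{-1,1\}^N$, choose $x_\eta$ with $\|x_\eta\|\le1/4$ and $\langle u_i,x_\eta\rangle=\eta_i/(8N^{1/q})$ for all $i$.

The nodes of depth $l$ are the averages of the $x_\eta$ with $\eta_1,\dots,\eta_l$ fixed. The seminorms $\varphi_i:=8N^{1/q}|u_i|$ satisfy (11). Since $\sum_i\langle u_i,x\rangle^2\le\kappa_0^2N^{1-2/q}\|x\|^2$, condition (A1) holds with $\kappa=64\kappa_0^2$.

*Case 3.* Apply (F3) with $n=2^N$, and put $x_{n+1}^*:=0$. For an interval $I=\{j,\dots,j'-1\}$, the functional $v_I:=2(x_j^*-x_{j'}^*)$ has norm at most $4$. Its value at $x_l$ is $1$ if $l\in I$ and $0$ otherwise.

For each dyadic interval $I\subseteq\{1,\dots,2^N\}$, let the node $z_I$ be the average of the $x_l/4$, $l\in I$. If $I$ has halves $I^\pm$, put $u_I:=4(v_{I^+}-v_{I^-})$. With $p:=N+1$, define

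$$\varphi_i(x):=\Big(\sum_{I\text{ of depth }i-1}|\langle u_I,x\rangle|^p\Big)^{1/p}.$$

At a node of depth less than $i$, all terms of this sum vanish. At any other node, exactly one is nonzero, and it equals $1$. This proves (11).

The sum has at most $2^N$ terms and $\|u_I\|\le32$, so $\varphi_i\le64\|\cdot\|$. By Hölder's inequality, the Hessian of $\frac12\|\cdot\|_p^2$ away from the origin is at most $(p-1)\|\cdot\|_p^2$ as a quadratic form. Hence $h_i'$ is $64^2N$-Lipschitz. It is also bounded by $64^2$ on $C$. Summing over $i$ gives (A1) with $\kappa=64^2$.

In Cases 2 and 3, apply Lemma 3.11 with $E$ spanned by the nodes and $V$ spanned by the functionals defining the $\varphi_i$. This gives (A2). By (11), each non-terminal node and its two children form a step in $\ker Y$. By Lemma 3.10, the average of $\Phi$ increases by at least $1/2$ from each level of the tree to the next. Its average over the leaves thus exceeds its value at the root by at least $N/2$. Every leaf is within distance $1/2$ of the root, so (10) follows.

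To finish, let $N$ be the least perfect square that is at least $A:=\varepsilon^{-1/(1+\alpha-1/q)}$. Then $N\le4A$. Put $f:=G/(2MN^{1+\alpha})$, with $M$ as in (9). On $C$,

$$\|f'(x)-f'(y)\|\le N^{-\alpha}\min\{1,N\|x-y\|\}\le\|x-y\|^\alpha,$$

and $f'$ is within $N^{1/q-1-\alpha}\le\varepsilon$ of a monotone operator. By (10),

$$\omega_{X,\alpha}(\varepsilon)\ge\frac{N^{-\alpha}}{2M}\ge\frac{\varepsilon^\theta}{8M}.\qquad\square$$

For $\alpha=0$, the functions just constructed are $1$-Lipschitz. So in dimension at least two, even a fixed Lipschitz bound on $f$ does not force its Lipschitz distance from the convex functions to vanish with $\varepsilon$. For $\alpha>0$ we obtain the following orders, where $\asymp$ allows constants independent of $\varepsilon\in(0,1)$.

**Corollary 3.12.** *Let $0<\alpha\le1$.*

(a) *Every Banach space satisfies $\omega_{X,\alpha}(\varepsilon)=O(\varepsilon^{\alpha/(1+\alpha)})$. This order is exact if $X$ is not superreflexive, and the exponent can be increased if $X$ is superreflexive.*

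(b) *If $\dim X\ge2$ and $X$ is finite-dimensional, a Hilbert space, or an $L_p$ space with $1<p\le2$, then $\omega_{X,\alpha}(\varepsilon)\asymp\varepsilon^{2\alpha/(1+2\alpha)}$. No Banach space of dimension at least two admits a larger exponent.*

(c) *If $X$ is an infinite-dimensional $L_q$ space with $2\le q<\infty$, then $\omega_{X,\alpha}(\varepsilon)\asymp\varepsilon^{q\alpha/(q\alpha+q-1)}$.*

**Proof.** Part (a) follows from Theorem 3.9 and (F1). The spaces in (b) are $2$-convexifiable. Those in (c) are $q$-convexifiable, and their duals contain every $\ell_{q^*}^N$ isometrically (see [1]). Theorem 3.9 gives both bounds in each case. □

**Remark 3.13.** Two questions are not settled here. In finite dimension, we prove the necessity of (4) only on hyperplane sections of $C$. For a general superreflexive space of dimension at least two and $\alpha>0$, we locate the supremum of the valid exponents in $\big(\frac\alpha{1+\alpha},\frac{2\alpha}{1+2\alpha}\big]$, but we determine it only when the two parts of Theorem 3.9 meet.
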